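# Referenced Vertex Ordering with Few Surplus Edges: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem MIN REVORDER of Omer and Mucherino, the vertices of a graph are ordered so that every vertex outside an initial set has at least $L$ earlier neighbors, and as few as possible have fewer than $U$. Feasibility requires $L$ edges per non-initial vertex. We call the number $s$ of additional edges the *surplus*, and we ask whether a small surplus makes the problem tractable. We answer this for all fixed $U>L\ge 1$, the initial sets being listed in the input. With parameter $s$, the problem is fixed-parameter tractable if $L=1$ or $(L,U)=(2,3)$, and W[1]-hard otherwise. In the hard cases, enumeration takes time $n^{O(s)}$, and the Exponential Time Hypothesis excludes time $f(s)n^{o(s/\log s)}$. In particular, minimizing the number of double vertices of a discretization order is fixed-parameter tractable in the plane and W[1]-hard in every dimension $K\ge3$. Our algorithm for the plane is doubly exponential in $s$.

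**Key words.** Vertex ordering, Distance geometry, Acyclic orientations, Parameterized complexity.

## 1. Introduction

Imagine a surveyor who draws a map from measured distances, one marker at a time. Distances to two markers already on the map leave two possible positions for a new one, and a third distance tells her which is right. Measurements are expensive, so she has taken only ten more than she needs. Each spare measurement can settle one ambiguity, but two of them falling on the same marker still settle only one. Where they fall depends on the order in which she draws. There may be thousands of markers, yet only ten measurements have to be distributed. Is the best order easy to find?

Imagine next a chemist with the same task for the atoms of a molecule, where three distances leave two positions and a fourth decides. The two problems look alike, and both are NP-hard in general. We show that a small number of spare measurements makes the first one fixed-parameter tractable, while the second remains W[1]-hard.

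### 1.1. Formal definition of the problem and notations

Let $G=(V,E)$ be a simple graph with $n$ vertices, and fix integers $U>L\ge1$. Let $S\subseteq V$ be an *initial set* with $|S|\ge L$, and put $W=V\setminus S$. All our vertex orders start with $S$.

The *references* of $v$ in an order $\sigma$ are its earlier neighbors, and they form the set $R_\sigma(v)$. The order is *referenced* if $|R_\sigma(v)|\ge L$ for all $v\in W$. A vertex $v\in W$ is *fully-referenced* if $|R_\sigma(v)|\ge U$, and *partially-referenced* otherwise.

**Definition 1.1** (MIN REVORDER [12]). Given $G$ and a list $\mathcal S$ of initial sets, choose $S\in\mathcal S$ and a referenced order with the fewest partially-referenced vertices.

The case where $L=K$, $U=K+1$ and $\mathcal S$ lists the $K$-cliques is known as MIN DOUBLE in dimension $K$. Its partially-referenced vertices are called *double*.

**Definition 1.2** (Surplus). The *surplus* of $(G,S)$ is
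$$s=|E|-|E(G[S])|-L|W|.$$
In a referenced order $\sigma$, a vertex $v\in W$ holds $x_\sigma(v)=|R_\sigma(v)|-L$ *tokens*.

Every referenced order has exactly $s$ tokens, and a vertex is fully-referenced when it holds at least $U-L$ of them. Our algorithms treat the sets of $\mathcal S$ one at a time, so we describe them for a single $S$ that admits a referenced order. The surplus of an instance is the largest surplus of such a set. For MIN DOUBLE it is $|E|-K(n-\frac{K+1}2)$.

A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $f(s)n^{O(1)}$ for a computable $f$. We refer to [2] for W[1]-hardness and the Exponential Time Hypothesis (ETH).

### 1.2. State of the art and contribution statement

A greedy algorithm decides whether $S$ admits a referenced order [6, 12]. Omer and Migot [11] proved that the optimization problem is NP-hard for every fixed $U>L\ge1$. Exact methods use integer programming, constraint programming and branch-and-bound [10, 7, 12].

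Graphs close to the minimum number of edges are prominent in the experiments of Omer and Mucherino [12]. Their synthetic instances, taken from [7], are sparsest feasible graphs with some edges added, and their protein instances are thinned to make them harder. To our knowledge, the dependence of the complexity on the surplus has not been studied.

The closest work elsewhere concerns acyclic orientations with constrained in-degrees. Király and Pálvölgyi [5] show that exact prescriptions can be met in polynomial time, which covers $s=0$, and that lower and upper bounds together give an NP-complete problem. Borsik and Madarasi [1] study the directed version. Garvardt et al. [3] allow lists of in-degrees and consider parameters such as treewidth.

We obtain the following classification for the parameter $s$.

| Thresholds | Complexity | Proof |
|---|---|---|
| $L=1$ | time $2^{O(s)}n^{O(1)}$ | Proposition 2.2 |
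| $L=2,\ U=3$ | time $2^{2^{O(s\log s)}}n^{O(1)}$ | Theorem 4.1 |
| $L\ge2,\ U\ge4$ | W[1]-hard; no $f(s)n^{o(s/\log s)}$ algorithm under ETH | Theorem 3.1 |

The first line is elementary, and the other two are our main results. They separate the thresholds $(2,3)$ of sensor network localization from the thresholds $(3,4)$ of protein conformation. For $U=L+1$, the same boundary between FPT and W[1]-hard holds when the parameter is the number of fully-referenced vertices (Corollary 4.1).

Moving tokens by reversing paths is an idea from the pebble game of Jacobs and Hendrickson [4]. Here the reversals must also preserve acyclicity. We further use Marx's important cuts [8] and his lower bound for subgraph isomorphism [9].

Section 2 gathers the elementary facts. Section 3 gives the reduction, and Section 4 develops the algorithm for $(2,3)$.

## 2. First consequences of a small surplus

### 2.1. Preliminary definitions

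We ignore the edges inside $S$. An order directs every other edge from its earlier end to its later end, and we identify orders that give the same directions.

Let $\sigma\triangle\tau$ be the set of edges directed differently by $\sigma$ and $\tau$. A referenced order is *between* $\sigma$ and $\tau$ if it directs each edge as $\sigma$ or $\tau$ does. If $\sigma$ and $\tau$ are referenced and $\sigma\triangle\tau$ is directed as in $\tau$, then in this acyclic digraph
$$\text{in-degree}(v)-\text{out-degree}(v)=x_\tau(v)-x_\sigma(v).\tag{2.1}$$
In particular, $x_\sigma=x_\tau$ implies $\sigma=\tau$.

A set $H\supseteq S$ is *feasible* if $G[H]$ has a referenced order, and $s(H)$ then denotes its surplus. If $H\subseteq H'$ are feasible, any referenced order of $H$ extends to $H'$: append the missing vertices as they appear in a referenced order of $H'$. Hence $0\le s(H)\le s(H')$.

The same appending argument justifies the greedy algorithm, which adds any vertex with enough references until none is left. It finds the largest feasible subset of any set containing $S$. It also works with requirements that depend on the vertex.

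### 2.2. Enumeration of the fully-referenced vertices

**Proposition 2.1.** *MIN REVORDER can be solved in time $n^{\lfloor s/(U-L)\rfloor+O(1)}$.*

*Proof.* At most $s/(U-L)$ vertices are fully-referenced. For each set $F$ of at most this size, run the greedy algorithm with requirement $U$ on $F$ and $L$ elsewhere. □

**Proposition 2.2.** *For $L=1$, MIN REVORDER can be solved in time $2^{O(s)}n^{O(1)}$.*

*Proof.* A vertex of $W$ with degree one is never a reference and never fully-referenced. Delete such vertices repeatedly, which preserves $s$. If $b$ edges now join $S$ to $W$, then $\sum_{v\in W}(\deg v-2)=2s-b$. So the set $B$ of vertices of $W$ with degree at least three has size at most $2s$ and degree sum at most $3(2s-b)$. The components of $G[W\setminus B]$ are paths, each attached to $B\cup S$ by two edges. There are at most $3s$ of them.

Suppose such a path contains a fully-referenced vertex. Then $U=2$, and all edges meeting the path are directed toward that vertex. We may move the path to the end of the order and make any prescribed vertex of it the fully-referenced one. It therefore suffices to try the subsets $F$ of a fixed set of at most $5s$ vertices. □

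**Proposition 2.3.** *Let $U=L+1$, and suppose no vertex of $W$ has more than $U$ neighbors in $S$. If $k^*$ is the largest possible number of fully-referenced vertices, then $k^*\le s\le k^*(k^*+1)$.*

*Proof.* The first inequality is clear, so let $s>0$. In any referenced order, some vertex $z$ holds at least $s/k^*$ tokens. Move $z$ to the earliest position after $S$ where it has at least $L$ references. It keeps at most $L+1$ of them. At least $s/k^*-1$ vertices thus gain $z$ as a reference, and they are all fully-referenced. □

The hypothesis on $S$ is harmless. Deleting the extra edges changes neither the referenced orders nor their fully-referenced vertices.

## 3. Hardness of MIN REVORDER for $L\ge2$ and $U\ge4$

We reduce from PARTITIONED SUBGRAPH ISOMORPHISM, written as follows. We are given a graph $\Gamma$ with $\ell$ edges and no isolated vertex, and disjoint sets of *values* $A_i$ for $i\in V(\Gamma)$. Each edge $c=ij$ has a list $P_c$ of allowed pairs from $A_i\times A_j$. We must choose one value in each $A_i$ so that every edge receives an allowed pair.

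This problem is W[1]-hard for the parameter $\ell$. Under ETH it has no $f(\ell)n^{o(\ell/\log\ell)}$ algorithm, where $n$ is the input size [9]. We assume $|P_c|\ge2$, rejecting instances with an empty list and repeating a pair if needed.

### 3.1. Construction of the instance

We build a graph $G_0$ with *demands* $r(v)\le L$. The graph $G$ is obtained by adding an $L$-clique $S$ and joining each $v$ to $L-r(v)$ vertices of $S$. We can then count neighbors and references in $G_0$ only: $v$ needs $r(v)$ references, and each further one is a token.

A *gate* with inputs $i_1,\dots,i_m$ is a path $h_0\dots h_m$ together with the edges $h_ti_t$. Its demands are $r(h_0)=0$ and $r(h_t)=2$ for $t\ge1$. Its *output* is $h_m$.

**Selectors.** For each $i\in V(\Gamma)$, take a path with vertices $v_a$, $a\in A_i$. The demand of $v_a$ is its degree on this path. For each $a$, add vertices $u_a,u'_a$ with demands $2$ and $1$, and the edges $v_au_a$ and $u_au'_a$.

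**Checkers.** For each edge $c$ of $\Gamma$, put $N=|P_c|+2\ge4$. Take *ports* $w_2,\dots,w_{N-1}$ with demand $0$, one for each entry of $P_c$. A *track* has vertices $q_1,\dots,q_N$, and $q_j$ is joined to $w_j$ for $1<j<N$.

- If $U-L\ge2$, the checker has $U-L$ disjoint tracks, which share the ports. Each is the path $q_1\dots q_N$, and $r(q_j)$ is the degree of $q_j$ on its track.
- If $U-L=1$, the checker has one track, where $q_h$ and $q_j$ are adjacent when $1\le|h-j|\le2$. Here $r(q_j)$ is the degree of $q_j$ on the track minus one.

**Connections.** One gate has all the $v_a$ as inputs. Its output $o$ is joined to both ends $q_1,q_N$ of every track. For each value $a$, another gate has as inputs the ports whose pair contains $a$. Its output $o_a$ is joined to $u_a$ and $u'_a$.

All demands are at most $2$ if $U-L\ge2$. If $U-L=1$, they are at most $3\le L$.

### 3.2. Validity of the reduction

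**Proposition 3.1.** *In every referenced order, $o$ precedes all tracks, $o_a$ precedes $u_a$ and $u'_a$, and the inputs of each gate precede its output. Gates hold no token, and each selector holds one. Each checker holds $U-L$ tokens if $U-L\ge2$, and three otherwise.*

*Proof.* A track vertex has one neighbor off its track, and only the two ends have demand less than $2$. The first vertex of a track is thus an end. It has demand $1$, so it needs $o$. Likewise, the first of $u_a,u'_a$ needs $o_a$.

Consequently, an output $h_m$ with $m\ge1$ can only have $h_{m-1}$ and $i_m$ as references, and it needs both. By backward induction, each $h_t$ with $t\ge1$ has exactly the references $h_{t-1}$ and $i_t$, and $h_0$ has none.

It remains to count. A selector, with the edges coming from the $o_a$, has $5|A_i|-1$ edges and total demand $5|A_i|-2$. A track, with its $N$ outside edges, has $2N-1$ edges and demand $2N-2$ in the first case. In the second case it has $3N-3$ edges and demand $3N-6$. □

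The same count gives $s=\Theta(\ell)$. We set $k=\ell$ if $U-L\ge2$, and $k=s$ if $U-L=1$.

**Proposition 3.2.** *Some referenced order has at least $k$ fully-referenced vertices if and only if the given instance has a solution.*

*Proof.* Consider such an order. Call a value $a$ *selected* if $v_a$ precedes $u_a$. Then $u_a$ and $u'_a$ have four references in total and demand three, so they hold the token of their selector. Each $A_i$ thus has at most one selected value.

Call a port *open* if it follows one of its neighbors on a track. If the pair of a port $w$ contains an unselected value $a$, then $w,o_a,u_a,v_a,o$ appear in this order, before all tracks. Both values of an open port are therefore selected.

Suppose a checker has no open port. Its ports then hold no token, and each track keeps its own.

- If $U-L\ge2$, each track holds one token, so the checker has no fully-referenced vertex. Other checkers have at most one, and selectors have none.
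- If $U-L=1$, the last vertex of the track follows all its neighbors and holds two tokens. Fewer than $s$ vertices then hold tokens.

Both cases contradict the choice of the order. So every checker has an open port, and the selected values form a solution.

Conversely, take a solution, and choose in each checker a port $w_j$ carrying its pair. List the vertices as follows:

1. the ports that are not chosen;
2. for each value $a$ that is not chosen, its gate, then $u'_a$, then $u_a$;
3. each selector path from both ends toward the chosen $v_a$, which comes last;
4. the gate of $o$;
5. each track in the order $q_1,\dots,q_{j-1},q_N,\dots,q_{j+1},q_j$;
6. the chosen ports;
7. for each chosen value $a$, its gate, then $u'_a$, then $u_a$.

In step 3, a vertex $v_a$ that is not chosen misses one neighbor on its path and has $u_a$ instead. The same compensation works on a path track, where $q_j$ misses no track neighbor. If $U-L\ge2$, all demands are thus met and each chosen port receives $U-L$ tokens.

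If $U-L=1$, every track vertex other than $q_j,q_{j+1}$ misses two track neighbors and has its outside neighbor, so it meets its demand exactly. Each of $q_{j+1}$, $q_j$ and $w_j$ receives one token, and so does each chosen $u_a$. In both cases, $k$ vertices are fully-referenced. □

**Theorem 3.1.** *Fix $U>L\ge2$ with $U\ge4$. Deciding whether some referenced order has at least $k$ fully-referenced vertices is W[1]-hard for the parameter $s+k$. Under ETH, it cannot be done in time $f(s)n^{o(s/\log s)}$. This holds whether $\mathcal S$ consists of one $L$-clique, of all $L$-cliques, or of all $(L+1)$-cliques.*

*Proof.* For $\mathcal S=\{S\}$, this follows from Proposition 3.2, since $k\le s=\Theta(\ell)$.

For the other two choices, write $S=\{t_1,\dots,t_L\}$ and delete the edges inside $S$. Add an $L$-clique $T$ and vertices $b_{ij}$ for $1\le i,j\le L$. Join $b_{ij}$ to all of $T$ and to $t_i$.

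Each new vertex has at most one old neighbor, and $L\ge2$. So a feasible initial clique contains a new vertex. The edge $b_{ij}t_i$ lies in no triangle, so the clique is contained in some $T\cup\{b_{ij}\}$. It follows that the first $L+1$ vertices of the order form such a set.

The first vertex of $G_0$ needs all the $t_i$ as references. Each $t_i$ then needs $b_{i1},\dots,b_{iL}$. Thus all vertices outside $G_0$ come first, which is possible, and they hold no token. The surplus and the possible orders of $G_0$ are unchanged. □

## 4. A fixed-parameter algorithm for $L=2$ and $U=3$

Throughout this section, $(L,U)=(2,3)$. We assume $s\ge2$, since otherwise every referenced order is optimal. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The number of fully-referenced vertices of $\rho$ is $s-\lambda(\rho)$, where
$$\lambda(\rho)=\sum_{v\in W}(x_\rho(v)-1)^+$$
is the *loss* of $\rho$.

In the reduction for $(3,4)$, three tokens travel along a track without being able to separate, and they pass many possible exits. We show that for $L=2$ such a group has only a bounded number of exits to try. The algorithm guesses which exits are used and reverses the corresponding edges.

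### 4.1. Reversal of one edge

We need the following form of the theorem on important cuts [2, Sections 8.2 and 8.5].

> Let a directed multigraph, a vertex $v$, a vertex set $T\not\ni v$ and an integer $b$ be given, and let $c(D)$ count the arcs leaving $D$. In time $4^b$ times a polynomial, one can list at most $4^b$ sets that contain $v$ and avoid $T$, with this property. If $D_1\ni v$ avoids $T$, all its vertices are reachable from $v$ inside $D_1$, and $c(D_1)\le b$, then some listed set $D$ satisfies $D\supseteq D_1$ and $c(D)\le c(D_1)$.

**Proposition 4.1.** *Given a referenced order $\sigma$ and an edge $f$, one can compute in time $2^{O(s^2)}n^{O(1)}$ a list $\mathtt{reverse}(\sigma,f)$ of $2^{O(s^2)}$ referenced orders with the following property. For every referenced $\tau$ with $f\in\sigma\triangle\tau$, some listed $\rho$ is between $\sigma$ and $\tau$ and has $f\in\sigma\triangle\rho$.*

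*Proof.* For a feasible set $H$ and $u\in H\setminus S$, put $y(u)=|R_\sigma(u)\cap H|-2$. Call $u$ *short* if $y(u)<0$. We have $\sum y^+\le s$ and $\sum y=s(H)\ge0$, so at most $s$ vertices are short.

*Claim.* Given $H$ and $v\in H\setminus S$, one can list $2^{O(s)}$ sets in time $2^{O(s)}n^{O(1)}$ so that the following holds. Let $\pi$ be a referenced order of $H$ in which no short vertex follows $v$. Then some listed $D$ contains $v$ and avoids $S\cup R_\pi(v)$, and some referenced order $\pi'$ of $H$ between $\sigma$ and $\pi$ ends with $D$, sorted as in $\sigma$.

The set $Q=R_\pi(v)$ lies in the largest feasible subset of $H\setminus\{v\}$. There, $v$ has at most $s+2$ neighbors, since otherwise appending $v$ would give a feasible set of surplus greater than $s$. We try all of the at most $2^{s+2}$ possibilities for $Q$.

Direct $G[H\setminus S]$ as in $\sigma$. Add a vertex $\omega$, and $y^+(u)$ parallel arcs from each $u$ to $\omega$. We list the sets given by the theorem above for $T=\{\omega\}\cup(Q\setminus S)$ and $b=s+2$.

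To check the list, obtain $\pi_1$ from $\pi$ by sorting $v$ and all later vertices as in $\sigma$. This order is referenced: $v$ keeps $Q$, and the other sorted vertices are not short. Let $\operatorname{out}(D)$ count the edges leaving $D$ in $\pi_1$. Counting the edges that meet $D$, once in $\sigma$ and once in $\pi_1$, gives
$$c(D)=\sum_{u\in D}x_{\pi_1}(u)+\sum_{u\in D}y^-(u)+\operatorname{out}(D)\qquad(D\subseteq H\setminus S).\tag{4.1}$$

Let $D_1$ consist of $v$ and its descendants in $\pi_1$. It avoids $Q$, and its vertices are reachable from $v$ by arcs of $\sigma$ inside $D_1$. By (4.1), $c(D_1)\le s+y^-(v)\le s+2$. So some listed $D\supseteq D_1$ avoids $Q$ and has $c(D)\le c(D_1)$.

Since $\operatorname{out}(D_1)=0$, identity (4.1) forces $\operatorname{out}(D)=0$. It also shows that no vertex of $D\setminus\{v\}$ is short. We take for $\pi'$ the order $\pi_1$ on $H\setminus D$, followed by $\sigma$ on $D$. This proves the claim.

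We now build $\rho$ from its end. Let $f$ be directed from $v$ to $u$ in $\sigma$, so that $u\in R_\tau(v)$ and $v\in W$. For $H=V$ no vertex is short. Branch over the sets $D$ of the claim for $v$, place $D$ last, sorted as in $\sigma$, and delete it from $H$. For $\pi=\tau$ the right set avoids $u$, so $f$ is reversed. Then repeat the first applicable step.

1. If no vertex is short, sort $H$ as in $\sigma$ and stop.
2. If a vertex of $H\setminus S$ has exactly two neighbors in $H$, place it last in $H$ and delete it. It follows both neighbors in every referenced order of $H$.
3. Branch over the short vertices $v$ and the sets $D$ of the claim. Place $D$ last in $H$, sorted as in $\sigma$, and delete it.

Along one branch, $H$ has a referenced order $\pi$ which, followed by the deleted vertices, is between $\sigma$ and $\tau$. To maintain this in step 3, take the last short vertex of $\pi$ and replace $\pi$ by $\pi'$.

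When step 2 does not apply, the last vertex of $\pi'$ holds a token, so step 3 decreases $s(H)$. This branch thus uses the claim at most $s+1$ times. We discard branches that use it more often or reach an infeasible $H$, and outputs that are not referenced. At most $2^{O(s^2)}$ orders remain. □

### 4.2. Jams

From now on, $\sigma$ is the order found by the greedy algorithm. For the analysis only, let $\tau$ be an optimal order for which $\Phi=\sigma\triangle\tau$ is smallest. Orders between $\sigma$ and $\tau$ are called *intermediate*. By the choice of $\tau$, every intermediate $\rho\ne\tau$ has $\lambda(\rho)>\lambda(\tau)$. No edge of $\Phi$ meets $S$.

An *anchor* is a vertex holding a token in $\sigma$ or in $\tau$. The set $Z$ of anchors has size at most $2s$. An *anchor edge* is an edge of $\Phi$ incident with an anchor. It enters that anchor in $\sigma$ or in $\tau$, so there are at most $4|Z|+2s\le10s$ anchor edges.

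The vertices of $W\setminus Z$ are *plain*. By (2.1), a plain vertex $v$ is entered by the same number $\varphi(v)\le2$ of $\Phi$-edges in $\sigma$ and in $\tau$. Hence:

- $v$ is incident with $2\varphi(v)$ edges of $\Phi$;
- in an intermediate order $\rho$, exactly $\varphi(v)+x_\rho(v)$ of them enter $v$;
- if $\varphi(v)=2$, no edge outside $\Phi$ enters $v$ in any intermediate order.

**Definition 4.1** (Jams). A *jam* of an intermediate order $\rho$ is a nonempty set $C$ of plain vertices with $\varphi=2$, connected by $\Phi$-edges, such that no $\Phi$-edge leaves $C$ in $\rho$. A jam is *critical* if it contains an end of an anchor edge, and no plain vertex outside it has two or more $\Phi$-neighbors in it.

We first show that the tokens on plain vertices can be separated, except for one unit of loss per jam. This is the step that is specific to $L=2$.

**Proposition 4.2.** *Every intermediate order $\rho\ne\tau$ has pairwise disjoint critical jams $C_1,\dots,C_m$, where $m\ge0$, such that*
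$$\lambda(\tau)<m+\sum_{z\in Z}(x_\rho(z)-1)^+.\tag{4.2}$$

*Proof.* *Step 1: permuting an interval.* Let $J$ be a set of plain vertices that are consecutive in an intermediate order, and let $P$ be the set of vertices before $J$. A vertex of $J$ is *enclosed* if it has four $\Phi$-neighbors in $P\cup J$. A component of $J$, with respect to $\Phi$-edges, is enclosed if all its vertices are.

We prove by induction on $|J|$ that $J$ can be permuted, keeping the order intermediate, so that the loss on $J$ is at most the number of enclosed components.

If all vertices of $J$ are enclosed, let $v$ be the last one. It has four references, so it contributes loss one, and its component is enclosed.

Otherwise, let $v$ be the last vertex that is not enclosed, and let $X$ be the part of $J$ after $v$. The number of $\Phi$-neighbors of $v$ in $P\cup J$ is at most
$$\min\{3,2\varphi(v)\}\le\varphi(v)+1,$$
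and at least $\varphi(v)$ of them precede $v$. Only $\Phi$-edges enter the vertices of $X$. Therefore $v$ has at most one edge to $X$, and this edge is in $\Phi$.

One of $\sigma,\tau$ thus directs no edge from $v$ to $X$. Sort $X$ as in that order, and put $v$ after $X$. The two references that a vertex of $X$ has in that order lie in $(P\cup J)\setminus\{v\}$, so they now precede it. The vertex $v$ loses no reference and holds at most one token. The new order is intermediate, and $v$ contributes no loss.

In both cases, we apply the induction hypothesis to $J\setminus\{v\}$. An enclosed component of this set has no $\Phi$-edge to $v$. It is therefore an enclosed component of $J$ other than the component of $v$, which completes the induction.

*Step 2: choosing the intervals.* Without changing the direction of any edge, list $\rho$ so that an anchor is taken only when no unlisted plain vertex has all its references listed. The anchors cut $W$ into intervals of plain vertices. Let $X_1,\dots,X_m$ be the enclosed components of all these intervals. They are disjoint jams of $\rho$.

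Let $X_j$ lie in the interval $J$, and let $v$ be its first vertex. All references of $v$ are $\Phi$-neighbors in $P$. Hence $P\ne S$, and the last vertex $z$ of $P$ is an anchor. It is a reference of $v$, since otherwise $v$ would have been listed before $z$. So $X_j$ contains an end of an anchor edge.

Apply Step 1 to every interval. We obtain an intermediate order $\rho'$ with $x_{\rho'}=x_\rho$ on $Z$, whose loss is at most the right-hand side of (4.2). If $\rho'=\tau$, then $x_\rho=x_\tau$ on $Z$. This accounts for all $s$ tokens, so $\rho=\tau$ by (2.1), a contradiction. Thus $\lambda(\rho')>\lambda(\tau)$, which gives (4.2).

*Step 3: making the jams critical.* Suppose a plain vertex $v$ outside a jam has two $\Phi$-edges to it. Both leave $v$ in $\rho$. At most $\varphi(v)$ edges of $\Phi$ leave $v$, so $\varphi(v)=2$, and adding $v$ gives a jam again. We enlarge each $X_j$ in this way to a critical jam $C_j$.

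Suppose $C_i\cap C_j\neq\emptyset$ with $i\ne j$, and let $v$ be the last vertex of this intersection in $\rho$. We may assume $v\notin X_i$. Then a $\Phi$-edge leads from $v$ to a later vertex of $C_i$. That vertex is also in $C_j$, because no $\Phi$-edge leaves $C_j$. This contradicts the choice of $v$. □

A jam can be large, but few critical jams appear on the way from $\sigma$ to $\tau$.

**Proposition 4.3.** *Let $\rho_0=\sigma,\rho_1,\dots,\rho_R$ be referenced orders, each $\rho_{r+1}$ being between $\rho_r$ and $\tau$. At most $10s(2s)^s$ sets are critical jams of one or more of these orders.*

*Proof.* Put $\rho_{R+1}=\tau$. The sets $\rho_r\triangle\rho_{r+1}$ partition $\Phi$, and we direct them as in $\tau$. By (2.1) and acyclicity, each splits into directed paths such that moving one token along each path changes $x_{\rho_r}$ into $x_{\rho_{r+1}}$. Over all steps, each token follows a directed path of $\tau$, which we call its *route*.

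The $s$ routes partition $\Phi$ and have their ends at anchors. So every vertex of a jam lies on exactly two routes. The order $\rho_r$ directs all edges of a route toward the position of its token at time $r$. If a jam of $\rho_r$ meets a route, it therefore does so in a subpath containing that position.

*Claim.* Let $C$ and $C'$ be critical jams of $\rho_r$ and $\rho_{r'}$. If they meet the same routes and have a common vertex on each of these routes, then $C=C'$.

Suppose $C'\not\subseteq C$, and let $v$ be the last vertex of $C'\setminus C$ in $\rho_r$. Consider either route through $v$. It meets $C\cup C'$ in a subpath, and at time $r$ its token is in $C$. The next vertex from $v$ toward this token thus lies in $C\cup C'$ and follows $v$ in $\rho_r$. By the choice of $v$, it lies in $C$. So $v$ has two $\Phi$-neighbors in $C$, contrary to criticality. The claim follows by symmetry.

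We now encode a critical jam $C$. Choose in $C$ a plain end $w$ of an anchor edge, which leaves at most $10s$ possibilities. Mark the lowest-numbered route through $w$, with mark $w$.

While $C$ meets an unmarked route, connectivity gives a vertex of $C$ lying on both a marked and an unmarked route. Walk toward it along the marked route, starting at its mark. Stop at the first vertex, possibly the mark itself, that lies on an unmarked route. This vertex is in $C$, and it becomes the mark of that route.

Each such step is determined by a marked route and a direction, so it has at most $2s$ possibilities. There are fewer than $s$ steps. Hence there are at most $10s(2s)^s$ codes. A code determines the routes met by $C$ and a vertex of $C$ on each, so it determines $C$ by the claim. □

### 4.3. Regions

Jams depend on $\tau$, which the algorithm does not know. We surround them by sets computed from $\rho$ alone.

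**Definition 4.2** (Regions). Scan $W$ from last to first in a referenced order $\rho$.

- A vertex holding a token receives any color in $\{1,\dots,s\}$, or stays uncolored.
- A vertex without a token that is a reference of two vertices of the same color receives such a color.
- Every other vertex stays uncolored.

A *region* of $\rho$ is a color class of a coloring obtained in this way.

**Proposition 4.4.** *At most $3s$ edges enter a region. There are $2^{O(s\log s)}$ regions, and they can be listed in time $2^{O(s\log s)}n^{O(1)}$.*

*Proof.* Let $B$ be a color class or the set of all colored vertices. Let $d_B(v)$ count the vertices of $B$ that have $v$ as a reference. The number of edges entering $B$ is
$$\sum_{v\in B}\big(2+x_\rho(v)-d_B(v)\big).$$
Vertices with tokens contribute at most $3s$ in total, and every other term is nonpositive. This proves the first assertion.

Now let $B$ contain all colored vertices. A vertex without a token that had a choice of colors contributes at most $-2$. The sum is nonnegative, so there are at most $3s/2$ such vertices. Each scan thus makes at most $5s/2$ choices, each among at most $s+1$ options. □

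**Proposition 4.5.** *Every intermediate order $\rho\ne\tau$ has a region $Y$ with the following property. Let $\bar\rho$ be between $\rho$ and $\tau$, and let it agree with $\tau$ on all edges that enter $Y$ in $\rho$. Then at least one of the following holds:*

*(a) $\rho\triangle\bar\rho$ contains an anchor edge;*

*(b) some edge of $\rho\triangle\bar\rho$ leaves, in $\bar\rho$, a critical jam of $\rho$.*

*Proof.* Suppose an anchor $z$ has $x_\rho(z)>x_\tau(z)$. Then $\{z\}$ is a region, and some edge enters $z$ in $\rho$ but not in $\tau$. This gives (a). We may therefore assume $x_\rho\le x_\tau$ on $Z$.

Take the jams $C_1,\dots,C_m$ of Proposition 4.2. The last vertex of a jam holds tokens, so $m\le s$. Give color $j$ to the vertices of $C_j$ that hold tokens, and leave the other vertices with tokens uncolored. A vertex of $C_j$ without a token is a reference of two vertices of $C_j$, so the scan can give it color $j$ as well. Make all remaining choices arbitrarily.

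We obtain disjoint regions $Y_j\supseteq C_j$. In $\rho$, each vertex of $Y_j\setminus C_j$ holds no token and is a reference of two vertices of $Y_j$.

Suppose every $Y_j$ contained a vertex with $x_\tau\ge2$. These would be $m$ distinct anchors with $x_\rho=0$. Since $x_\rho\le x_\tau$ on $Z$, this would contradict (4.2). So there is a $j$ such that $x_\tau\le1$ on $Y=Y_j$. Put $C=C_j$.

List $Y$ as $y_1,y_2,\dots$ from last to first in $\tau$. Let $y_i$ be the first vertex of this list that belongs to $C$ or holds a token in $\tau$. We prove two facts by induction on $h$.

*(I) For $h\le i$, we have $R_{\bar\rho}(y_h)\subseteq R_\tau(y_h)$, with equality if $h<i$.*

Consider an edge directed from $y_h$ to $u$ in $\tau$. If $u\in Y$, then $u=y_{h'}$ with $h'<h$, and by induction $\bar\rho$ directs the edge in the same way. If $u\notin Y$, then either $\rho$ agrees with $\tau$ on the edge, or the edge enters $Y$ in $\rho$. In both cases $\bar\rho$ agrees with $\tau$ on it. This gives the inclusion. For $h<i$ we have $|R_\tau(y_h)|=2$, which forces equality.

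*(II) For $h\le i$, every $u\in Y$ with $y_h\in R_\rho(u)$ belongs to $R_\tau(y_h)$.*

Otherwise $y_h\in R_\tau(u)$, and $u=y_{h'}$ with $h'<h$. Then $u\in Y\setminus C$ and $x_\tau(u)=0$. In $\rho$, the vertex $u$ is a reference of two vertices of $Y$, and both belong to $R_\tau(u)$ by induction. They differ from $y_h$, which precedes $u$ in $\rho$. So $u$ has three references in $\tau$, a contradiction.

If $y_i\in C$, it is the last vertex of $C$ in $\tau$. The two $\Phi$-edges that leave it in $\tau$ leave $C$, and by (I) they do so in $\bar\rho$. They enter $C$ in $\rho$, so (b) holds.

If $y_i\notin C$, it is an anchor with two references in $\rho$ and three in $\tau$. By (II), two of the latter follow it in $\rho$. So one of its references in $\rho$ is not a reference in $\tau$. By (I), it is not a reference in $\bar\rho$ either, and (a) holds. □

### 4.4. The enumeration scheme

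Algorithm 1 tries every region and reverses any selection of its entering edges.

```
function search(ρ, depth):
    if ρ has smaller loss than the incumbent, make ρ the incumbent
    if depth = 0 then return
    for each region Y of ρ do
        List ← {ρ}
        for each edge f that enters Y in ρ do
            List ← List ∪ (union of reverse(π, f) over π in List)
        for each π in List do search(π, depth − 1)
```
**Algorithm 1:** Bounded search for MIN REVORDER with $L=2$ and $U=3$.

**Theorem 4.1.** *Let $(L,U)=(2,3)$ and $M=10s\,(1+(2s)^s)$. With $\sigma$ as first incumbent, $\mathtt{search}(\sigma,M)$ finds an optimal referenced order in time $2^{2^{O(s\log s)}}n^{O(1)}$.*

*Proof.* All visited orders are referenced, so it suffices to show that $\tau$ is visited.

Suppose the search is at an intermediate order $\rho\neq\tau$, and consider the region $Y$ of Proposition 4.5. Treat its entering edges in turn. Keep the current order if it agrees with $\tau$ on the edge, and apply Proposition 4.1 otherwise. An edge that agrees with $\tau$ is never changed again. The final list thus contains an order $\bar\rho$ as in Proposition 4.5, and we follow that branch.

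Along this branch, each round satisfies (a) or (b). Every edge is reversed at most once, so (a) occurs at most $10s$ times. In (b), the reversed edge keeps leaving the jam in all later orders, so that set is never a jam again. By Proposition 4.3, (b) occurs at most $10s(2s)^s$ times. The branch therefore reaches $\tau$ within $M$ rounds.

By Propositions 4.1 and 4.4, each call makes $2^{O(s^3)}$ recursive calls and otherwise takes time $2^{O(s^3)}n^{O(1)}$. The total time is $2^{O(s^3M)}n^{O(1)}$. □

**Corollary 4.1.** *Fix $L\ge1$ and let $U=L+1$. Deciding whether some referenced order has at least $k$ fully-referenced vertices is FPT for the parameter $k$ if $L\le2$, and W[1]-hard if $L\ge3$.*

*Proof.* Hardness is part of Theorem 3.1. For $L\le2$, treat each feasible initial set separately, and delete edges to it as allowed after Proposition 2.3. If the surplus exceeds $k(k-1)$, that proposition gives $k^*\ge k$. Otherwise apply Proposition 2.2 or Theorem 4.1. □

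## 5. Conclusions

For fixed $U>L\ge1$, and unless FPT = W[1], MIN REVORDER is fixed-parameter tractable in the surplus exactly when $L=1$ or $(L,U)=(2,3)$. For MIN DOUBLE, the boundary lies between dimensions two and three. It stays there when the parameter is the number of fully-referenced vertices.

Algorithm 1 establishes this classification, but its dependence on $s$ rules out practical use. The second exponential comes only from the count of jams in Proposition 4.3. A polynomial bound on the number of rounds would give time $2^{s^{O(1)}}n^{O(1)}$, and we do not know whether such a running time is possible. In the hard cases, a factor $\log s$ remains between the exponents of Proposition 2.1 and Theorem 3.1.
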